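# Differentially Private Data Cubes: Constant-Factor Noise Control with Random Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $\epsilon$-differentially private data cube can be built by adding Laplace noise to some *source* cuboids and deriving the others from them. Ding, Winslett, Han, and Li select the sources so that the largest variance in a set $\mathcal L$ of published cuboids is within a factor $(\ln|\mathcal L|+1)^2$ of the best selection. We reduce this factor to a constant by drawing the sources and their privacy budgets at random. The variance is then taken over both the draw and the noise. Our factor is $(1+\eta)\kappa$ for any $\eta>0$, where $8\le\kappa\le4\pi$. It holds even against the best random choice of sources and budgets with least-squares reconstruction. The release is unbiased and consistent, and selection takes time polynomial in $1/\eta$ and the number $2^d$ of cuboids. For weighted total variance, a deterministic choice attains the same factor.

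Within this class of mechanisms, $\kappa$ cannot be lowered in such running time unless NP has quasi-polynomial algorithms. Under the same assumption, the exponent 2 in the earlier bound is optimal for the original selection problem. We also show that the original problem is NP-hard to approximate within any constant when $d=O(\log|\mathcal L|)$, which answers two questions of Ding et al.

**Keywords:** data cube, differential privacy, approximation algorithms, hardness of approximation

## 1. INTRODUCTION

Statistical agencies often publish many cross-tabulations, or *cuboids*, of one sensitive table. Under $\epsilon$-differential privacy (DP) [11], all of them share one privacy budget. Measuring every cuboid separately leaves little budget for each. Measuring only the finest cuboid makes each coarse count a sum of many noisy cells.

Ding et al. [9] optimize between these extremes. They measure a set of source cuboids with equal budgets and roll up each published cuboid from one source. They prove that choosing the sources is NP-hard. Their greedy algorithms achieve ratio $(\ln|\mathcal L|+1)^2$ for the maximum variance, and ratio $1-1/e$ for the number of cuboids that meet a variance threshold.

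Later work allows unequal budgets and combines all measurements by least squares [8, 19]. With Gaussian noise, the resulting problem is convex and has been solved [17, 23], but Gaussian noise does not give $\epsilon$-DP. With Laplace noise, the problem is not convex. To our knowledge, the ratio of [9] has not been improved, and no constant ratio is known for the least-squares version.

The logarithm comes from set cover. If we sample a fractional cover in rounds, a cuboid is still uncovered after $j$ rounds with probability at most $e^{-j}$. Equal budgets pay in full for each of about $\ln|\mathcal L|$ rounds. If round $j$ instead gets a budget proportional to $e^{-j/3}$, both the total budget and the expected variance are convergent series. We extend this idea to least squares and find the best constant it can give.

**Contributions.** We call an algorithm *efficient* if it is deterministic and runs in time polynomial in $2^d$ and the input length, as the algorithms of [9] do. Here $d$ is the number of dimensions.

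- We efficiently compute a distribution over sources and budgets whose maximum variance is within $(1+\eta)\kappa$ of that of the best distribution, and hence of the optimum of [9] (Theorem 2). The variance includes the draw. The bound $\kappa\le4\pi<12.6$ is below $(\ln|\mathcal L|+1)^2$ whenever $|\mathcal L|\ge13$.
- We obtain the same ratio, with no random draw, for weighted total variance (Theorem 1). This is the objective that HDMM [19] optimizes numerically over marginal strategies.
- We show that no efficient algorithm beats $\kappa$ for either objective, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$ (Theorem 3).
- For the original problems of [9], we show that $1-1/e$ is optimal unless P = NP, and that the exponent 2 is optimal unless NP has quasi-polynomial algorithms (Theorems 4 and 5). Both results hold with binary dimensions.

**Organization.** Section 2 recalls the setting. Section 3 defines the release framework and the constant $\kappa$. Section 4 gives the algorithms and Section 5 the lower bounds. Extensions and related work follow in Sections 6 and 7. All proofs are in the Appendix.

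## 2. BACKGROUND AND PROBLEM

### Data Cubes

A fact table has $d\ge1$ dimensions, with cardinalities $n_1,\dots,n_d\ge2$. We identify a cuboid with its set of dimensions $C\subseteq[d]$. It has $n_C=\prod_{i\in C}n_i$ cells, each counting the rows with given values on $C$. If $C\subseteq S$, each cell of $C$ is a sum of $n_S/n_C$ cells of $S$. Put
$$g_{C,S}=n_C/n_S\ \text{ if }C\subseteq S,\qquad g_{C,S}=0\ \text{ otherwise}.$$
Published cuboids are *consistent* if they are all roll-ups of one real-valued table on $[d]$.

### $\epsilon$-Differential Privacy

A randomized algorithm is $\epsilon$-DP if adding or removing a row changes the probability of every output event by a factor of at most $e^\epsilon$. A row changes one cell of each cuboid by one. So adding independent $\mathrm{Lap}(1/\epsilon_S)$ noise to the cells of each measured cuboid $S$ is $\sum_S\epsilon_S$-DP [11]. We report all variances in units of $2/\epsilon^2$.

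### Problem Description

Let $\mathcal L$ be a nonempty set of cuboids to publish. With source set $\mathcal P$, the release of [9] gives each cell of $C$ the variance
$$\mathrm{noise}(C,\mathcal P)=|\mathcal P|^2\min_{S\in\mathcal P}1/g_{C,S}.$$
Two selection problems are posed there.

- BOUND MAX VARIANCE: minimize $\max_{C\in\mathcal L}\mathrm{noise}(C,\mathcal P)$. We denote the optimum by $\mathrm{OPT}_0$.
- PUBLISH MOST: given $\theta$, maximize the number (or weight) of $C\in\mathcal L$ with $\mathrm{noise}(C,\mathcal P)\le\theta$.

## 3. NOISE CONTROL WITH RANDOM PLANS

### The Release Algorithm

A *plan* is a vector $\beta=(\beta_S)_{S\subseteq[d]}\ge0$ with $\|\beta\|_1\le1$. It is executed in two steps.

1. (*Measurement*) For every $S$ with $\beta_S>0$, add independent $\mathrm{Lap}(1/(\epsilon\beta_S))$ noise to the cells of $S$.
2. (*Reconstruction*) Fit a table on $[d]$ by least squares, with weight $\beta_S^2$ on the cells of $S$. Publish its roll-ups to the cuboids of $\mathcal L$.

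Define
$$J_T(\beta)=\sum_Sg_{T,S}\beta_S^2,\qquad V_C(\beta)=\sum_{T\subseteq C}\frac{a_{C,T}}{J_T(\beta)},\qquad a_{C,T}=\frac{n_T}{n_C^2}\prod_{i\in T}(n_i-1),\tag{1}$$
with $1/0=\infty$. The next lemma follows from the known spectral decomposition of marginal queries [19, 23].

**LEMMA 1.** *Suppose $J_C(\beta)>0$ for all $C\in\mathcal L$. Then the release is $\epsilon$-DP, consistent, and unbiased, and each cell of $C\in\mathcal L$ has variance $V_C(\beta)$. Moreover,*
$$\frac{\prod_{i\in C}(1-1/n_i)}{J_C(\beta)}\le V_C(\beta)\le\frac1{J_C(\beta)}.\tag{2}$$

**EXAMPLE 3.1.** *The running example of [9] has cardinalities $2,7,5$ and sources $\{1\},\{1,2\},\{1,3\},\{1,2,3\}$. Rolling up the grand total from $\{1\}$ gives variance $32$. The plan that puts $1/4$ on each source has $J_\emptyset=\frac1{16}(\frac12+\frac1{14}+\frac1{10}+\frac1{70})$, so least squares gives variance $70/3$.*

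A *random plan* is a distribution over plans that does not depend on the rows of the table. We draw a plan and execute it. This is $\epsilon$-DP even if the drawn plan is published. When each plan in the support is unbiased, the variance of a published cell of $C$ is exactly $\mathrm E\,V_C(\beta)$.

### Problems of Choosing a Plan

**Problem 1.** (WEIGHTED VARIANCE) Given weights $w_C\ge0$, not all zero, find a plan minimizing $\sum_{C\in\mathcal L}w_CV_C(\beta)$.

**Problem 2.** (MAXIMUM VARIANCE) Find a random plan minimizing $\max_{C\in\mathcal L}\mathrm E\,V_C(\beta)$. We denote the infimum by $\mathrm{OPT}$. An algorithm must output a list of plans with their probabilities.

By (2), the uniform plan on $\mathcal P$ has $V_C\le\mathrm{noise}(C,\mathcal P)$. Hence $\mathrm{OPT}\le\mathrm{OPT}_0$.

### The Constant $\kappa$

For a measure $\mu$ on $(0,\infty)$, let
$$B(\mu)=\int b\,d\mu(b),\qquad\Phi_\mu(t)=\int(1-e^{-tb^2})\,d\mu(b),\qquad W(\mu)=\int_0^\infty e^{-\Phi_\mu(t)}dt.$$
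We define
$$\kappa=\inf\{B(\mu)^2\,W(\mu):0<B(\mu)<\infty\}.$$
To interpret this, measure one count repeatedly, with budgets $b_1,b_2,\dots$ forming a Poisson process of intensity $\mu$. The expected total budget is $B(\mu)$. The expected least-squares variance is $\mathrm E[1/\sum_jb_j^2]=W(\mu)$. Scaling all budgets by $\lambda$ multiplies $B$ by $\lambda$ and $W$ by $\lambda^{-2}$.

**LEMMA 2.** $8\le\kappa\le4\pi$.

## 4. OPTIMIZING THE PLAN

### 4.1 Bounding the Weighted Variance

After scaling the weights, Problem 1 asks us to minimize
$$F(\beta)=\sum_Tc_T/J_T(\beta),\qquad c_T\ge0,\quad\sum_Tc_T=1.$$
Since $F$ is homogeneous of degree $-2$, we can drop the budget constraint, minimize $F(\beta)+2\|\beta\|_1$, and normalize afterwards. This objective is still not convex. Following the convex rounding idea of Dughmi, Roughgarden, and Yan [10], we optimize the expected value of a Poisson-rounded solution instead.

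Let $m=2^d$, $\zeta=\eta/100$, $h=\zeta/m$, $b_-=h^2/(3m)$, and $b_+=3m/\zeta$. Let $\Gamma$ consist of the numbers $b_-(1+\zeta)^i$, $i\ge0$, up to the first one that is at least $b_+$. Giving source $S$ a number $N_{S,b}$ of budget shares of each size $b\in\Gamma$ has cost
$$Z(N)=\sum_T\frac{c_T}{h^2+\sum_{S,b}N_{S,b}\,g_{T,S}b^2}+2\sum_{S,b}bN_{S,b}.$$
Let the $N_{S,b}$ be independent Poisson variables with means $x_{S,b}$. The identity $1/y=\int_0^\infty e^{-ty}dt$ shows that $\mathrm E\,Z(N)$ equals
$$\Psi(x)=\sum_Tc_T\int_0^\infty\exp\Big(-th^2-\sum_{S,b}x_{S,b}\big(1-e^{-tg_{T,S}b^2}\big)\Big)dt+2\sum_{S,b}bx_{S,b}.\tag{3}$$
Each exponent is affine in $x$, so $\Psi$ is convex.

**Algorithm 1: Algorithm for WEIGHTED VARIANCE**

1. Find $x\ge0$ with $\Psi(x)\le\min\Psi+\zeta$.
2. By conditional expectations, find integers $N\ge0$ with $Z(N)\le\Psi(x)+\zeta$.
3. Set $\beta'_S=h+\sum_bbN_{S,b}$ and return $\beta'/\|\beta'\|_1$.

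**THEOREM 1.** *For $\eta\in(0,1)$, Algorithm 1 is a deterministic $(1+\eta)\kappa$-approximation for Problem 1. It runs in time polynomial in $2^d$, $1/\eta$, and the input length. Every entry of its plan is at least $\eta/(500m^2)$.*

### 4.2 Bounding the Maximum Variance

We use Algorithm 1 as the oracle in multiplicative weights, a standard route from weighted objectives to worst-case ones [2, 7]. Put
$$\eta'=\eta/4,\qquad A=\max_{C\in\mathcal L}\sum_{T\subseteq C}a_{C,T},\qquad\omega=A(500m^2/\eta')^2,\qquad R=\lceil\omega d/(A\eta'^2)\rceil.$$

**Algorithm 2: Algorithm for MAXIMUM VARIANCE**

1. Set $w_C=1$ for all $C\in\mathcal L$.
2. For $r=1,\dots,R$, obtain $\beta^r$ from Algorithm 1 with weights $w$ and accuracy $\eta'$. Then multiply each $w_C$ by $1+\eta'V_C(\beta^r)/\omega$.
3. Return the uniform distribution on $\beta^1,\dots,\beta^R$.

**THEOREM 2.** *For any cardinalities, any $\mathcal L$, and $\eta\in(0,1)$, Algorithm 2 runs in time polynomial in $2^d$, $1/\eta$, and the input length. The resulting release is $\epsilon$-DP, consistent, and unbiased. Over the draw of the plan and the noise, every published cell has variance at most*
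$$(1+\eta)\,\kappa\,\mathrm{OPT}\ \le\ (1+\eta)\,4\pi\,\mathrm{OPT}_0.$$

## 5. LIMITS OF APPROXIMATION

Hardness of set cover does not transfer directly, for two reasons. An efficient algorithm has time $2^{O(d)}$, so a reduction cannot spend one dimension per element. Also, every cuboid is available as a source, including the published cuboids themselves, so unintended sources must be made unattractive.

We deal with both by encoding each element as a short pattern and spreading each bit of the pattern over a parity of $K$ bits. An intended source then serves cuboids in $K$ directions per bit. Every other source serves too few cuboids for its cost.

**LEMMA 3.** *Fix $\gamma\in(0,1)$. Given a 3SAT formula of size $n$ and an integer $\rho\ge4/\gamma$, one can construct a number $\theta$ and a set $\mathcal L$ on $d=O_\gamma(\rho\log n)$ dimensions of cardinality $\rho^2$. The construction takes time $2^{O(d)}+\mathrm{poly}(n)$, satisfies $d\le3\log_2|\mathcal L|$, and has the following properties.*

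*(i) If the formula is satisfiable, then $\mathrm{OPT}_0\le\theta$.*

*(ii) Otherwise, for every plan $\beta$ there is a finitely supported measure $\mu$ with $B(\mu)\le1$ such that*
$$\mathop{\mathrm E}_{C\in\mathcal L}\prod_S\Big(1-p\big(\beta_S\sqrt{\theta g_{C,S}}\big)\Big)\ \ge\ e^{-\int p\,d\mu}-2\sqrt{\gamma\lambda}-\gamma\lambda\tag{4}$$
*for all $\lambda>0$ and all $p:[0,\infty)\to[0,1]$ with $p(b)\le\lambda b$. Here $C$ is uniform in $\mathcal L$.*

Inequality (4) says that a random cuboid is served essentially no better than by a Poisson process of measurements. This is why $\kappa$ appears again.

**THEOREM 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log n)})$ and fix $\eta>0$. Even when $d\le3\log_2|\mathcal L|$, no efficient algorithm can always find any of the following:*

*(i) a $(\kappa-\eta)$-approximation for Problem 1;*

*(ii) a random plan with maximum variance at most $(\kappa-\eta)\mathrm{OPT}_0$;*

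*(iii) a single plan with maximum variance within a fixed constant factor of $\mathrm{OPT}_0$.*

By (iii), unequal budgets and least squares alone do not give a constant factor under this assumption. The random draw is needed.

Ding et al. ask whether their problems stay NP-hard when $d=O(\log|\mathcal L|)$, and whether they are hard to approximate. Both answers are yes.

**THEOREM 4.** *It is NP-hard to approximate* BOUND MAX VARIANCE *within any constant, and* PUBLISH MOST *with unit weights within $1-1/e+\eta$ for any fixed $\eta>0$. This holds with binary dimensions and $d=O(\log|\mathcal L|)$, where the hidden constant depends on the factor.*

A second reduction determines the exponent of the logarithm. Note that $\ln|\mathcal L|\le d$.

**THEOREM 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$ and fix $\delta\in(0,1)$. No efficient algorithm approximates* BOUND MAX VARIANCE *within $O(d^{2-\delta})$, even with binary dimensions. In particular, none achieves $O((\ln|\mathcal L|+1)^{2-\delta})$.*

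## 6. DISCUSSION AND EXTENSIONS

### 6.1 A Guarantee for Every Draw

Once the plan is drawn, some cuboids may have conditional variance above the bound of Theorem 2. This excess can be capped at little cost.

Let $\bar V$ be the maximum variance attained by Algorithm 2. Each $C\in\mathcal L$ has $V_C\le2\bar V$ under at least half of the $R$ plans. Greedy selection therefore finds $r\le\log_2|\mathcal L|+1$ plans such that every $C$ has $V_C\le2\bar V$ under one of them. By monotonicity and homogeneity, their average $\beta^0$ has $V_C(\beta^0)\le2r^2\bar V$ for all $C\in\mathcal L$.

Now replace each plan $\beta$ by $(1-\eta)\beta+\eta\beta^0$. The overall variance is at most $\bar V/(1-\eta)^2$. For every draw, the conditional variance is at most $2r^2\bar V/\eta^2$, which for fixed $\eta$ has the order of the guarantee in [9].

### 6.2 Fourier Sources

The approximation proofs use two facts about (1). Each $V_C$ is a nonnegative combination of the $1/J_T$, and each row of $g$ is nonnegative with maximum 1.

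A parity query on a set $T$ of binary dimensions, as in [4], with budget share $b$ adds $n_Tb^2$ to $J_T$ and changes no other $J_{T'}$. After rescaling the rows of $g$ and letting $m$ count all sources, Theorems 1 and 2 also hold for plans that mix cuboids and parities.

### 6.3 Limitations

Our benchmark consists of Laplace plans, not of all $\epsilon$-DP mechanisms. We do not know $\kappa$ in closed form. We have not optimized the polynomial running times, and we report no experiments.

## 7. RELATED WORK

The closest work is [9], which also suggests unequal budgets and uses least squares after selection. Plans are instances of the matrix mechanism [18]. Cormode et al. [8] optimize the budgets once the strategy and the reconstruction are fixed. HDMM [19] searches numerically over weighted marginals. Theorem 1 gives an approximation guarantee over that search space for cuboid workloads under Laplace noise.

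Xiao et al. [23] and Lebeda, Nikolov, and Tang [17] find optimal Gaussian matrix mechanisms for marginals. Their privacy cost is linear in the precisions. Ours is a sum of square roots of precisions, which is the source of the non-convexity.

For general linear queries under $\epsilon$-DP, geometric mechanisms achieve total error within polylogarithmic factors of optimal [15, 6]. Their benchmark is wider than ours, but their ratios grow with the number of queries and they work with convex bodies in the space of query answers. Recent results on pure-DP query release [14, 24] concern worst-case rates as a function of the table size.

Our first reduction starts from Feige's coverage gadget [12]. Integrating a coverage bound over a range of budgets follows Feige, Lovász, and Tetali [13]. Tight Poisson constants for concave coverage appear in [5]. Representing bounded-degree graphs by labels of logarithmic length goes back to Alon [1]. Our second reduction uses hypergraph vertex cover [22], a folklore composition of hypergraphs, and polynomial designs as in [20]. Karloff and Mihail [16] prove hardness of non-private view selection on general partial orders.

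## 8. CONCLUSIONS

Drawing noise sources and budgets at random replaces the squared logarithm of [9] by a constant, against a stronger benchmark and with consistent output. Unless NP has quasi-polynomial algorithms, this constant is optimal for efficiently computed plans, and the exponent 2 is optimal for the original selection problem. The exact value of $\kappa$ and a fast implementation remain open.

## APPENDIX: Proofs

### Proof of Lemma 1

Privacy follows from composition and post-processing. Consistency holds by construction.

Let $n_*=n_{[d]}$, and let $M_S$ map the table on $[d]$ to cuboid $S$. Let $E_i$ be the $n_i\times n_i$ matrix with all entries $1/n_i$. The matrices $P_T=\bigotimes_{i\in T}(I-E_i)\otimes\bigotimes_{i\notin T}E_i$ are mutually orthogonal projections, and $M_S^\top M_S=(n_*/n_S)\sum_{T\subseteq S}P_T$. Thus
$$G=\sum_S\beta_S^2M_S^\top M_S=\sum_T\frac{n_*J_T}{n_T}P_T.$$
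If the true table is $v$, the minimum-norm least-squares fit has mean $G^+Gv$ and covariance $G^+$.

Let $q$ be the indicator of a cell of $C$. Then $P_Tq=0$ unless $T\subseteq C$. For $T\subseteq C$,
$$q^\top P_Tq=\frac{n_*}{n_C^2}\prod_{i\in T}(n_i-1),\qquad J_T\ge\frac{n_T}{n_C}J_C>0.$$
So $q$ lies in the range of $G$. Its estimate is therefore unbiased, with variance $q^\top G^+q=V_C$.

The term $T=C$ gives the lower bound in (2). The upper bound follows from the bound on $J_T$ and the identity $\sum_{T\subseteq C}\prod_{i\in T}(n_i-1)=n_C$. □

### Proof of Lemma 2

For $d\mu_0(b)=4e^{-b^2}db/b$, Frullani's integral gives $\Phi_{\mu_0}(t)=2\ln(1+t)$. Hence $W(\mu_0)=1$ and $B(\mu_0)=2\sqrt\pi$, so $\kappa\le4\pi$.

For the lower bound, scale $\mu$ so that $B(\mu)=2\sqrt2$. Let $v(t)=(1+t)^{-2}$. Convexity of the exponential gives $e^{-\Phi_\mu}\ge v\,(1-\ln v-\Phi_\mu)$, and $\int_0^\infty v(1-\ln v)\,dt=3$. By integration by parts and Cauchy–Schwarz,
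$$\int_0^\infty v(t)(1-e^{-tb^2})\,dt=b^2\int_0^\infty\frac{e^{-tb^2}}{1+t}\,dt\le\frac b{\sqrt2}.$$
Therefore $W(\mu)\ge3-B(\mu)/\sqrt2=1$, and $B(\mu)^2W(\mu)\ge8$. □

### Proof of Theorem 1

*Value of the Convex Program.* Let $\beta^*$ be an optimal plan and $F^*=F(\beta^*)$. Every plan has $J_T\le1$, and the uniform plan on all cuboids has $J_T\ge m^{-2}$. So $1\le F^*\le m^2$.

Choose $\mu$ with $B(\mu)^2W(\mu)\le(1+\zeta)\kappa$. Scale it so that $B(\mu)=W(\mu)F^*$, and call this common value $z$. Then
$$\kappa F^*\le z^3\le(1+\zeta)\kappa F^*,$$
and Lemma 2 gives $2\le z\le3m$.

Let $\mu_S$ be the image of $\mu$ under $b\mapsto\beta_S^*b$, or zero if $\beta^*_S=0$. Then $\sum_SB(\mu_S)\le z$. The function $\Phi_\mu$ is concave and vanishes at 0, so it is subadditive. Hence
$$\sum_S\int(1-e^{-tg_{T,S}b^2})\,d\mu_S(b)=\sum_S\Phi_\mu\big(tg_{T,S}(\beta_S^*)^2\big)\ge\Phi_\mu\big(tJ_T(\beta^*)\big).$$
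Points $b<b_-$ contribute at most $tb_-z\le th^2$ to the left side. Points $b>b_+$ have total mass at most $z/b_+\le\zeta$.

Discard both kinds of points and round the others up to $\Gamma$. Let $x_{S,b}$ be the resulting masses. The exponent in (3) is then at most $\zeta-\Phi_\mu(tJ_T(\beta^*))$. Consequently
$$\min\Psi\le e^\zeta W(\mu)F^*+2(1+\zeta)z\le3e^\zeta z.$$

*Approximation Ratio.* We have $(\beta'_S)^2\ge h^2+\sum_bN_{S,b}b^2$, because the $N_{S,b}$ are nonnegative integers. Also $g_{T,T}=1$. It follows that
$$F(\beta')+2\|\beta'\|_1\le Z(N)+2mh\le3e^\zeta z+4\zeta\le3e^{2\zeta}z.$$
By the arithmetic–geometric mean inequality, the returned plan has value
$$F(\beta')\|\beta'\|_1^2\le e^{6\zeta}z^3\le e^{7\zeta}\kappa F^*\le(1+\eta)\kappa F^*.$$
Moreover $\|\beta'\|_1\le5m$, so each entry of the plan is at least $h/(5m)=\eta/(500m^2)$.

*Time Complexity.* There are $m|\Gamma|$ variables. Since $\min\Psi+2\zeta\le10m$, the linear term in (3) lets us restrict each variable to $[0,5m/b_-]$. The partial derivatives of $\Psi$ are at most $h^{-2}+4b_+$ in absolute value.

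The integrands in $\Psi$ and its partial derivatives are bounded by $e^{-th^2}$. On this box they have polynomially bounded derivatives in $t$. Truncated Riemann sums therefore evaluate the integrals to any inverse-polynomial accuracy. Projected gradient descent then performs Step 1 in polynomial time.

In Step 2 we fix the variables one at a time. Each conditional expectation of $Z$ has the form (3), with the contribution of the fixed variables added to $h^2$ and to the linear term. Some value of the next variable does not increase the conditional expectation, and that value is at most $5m/b_-$. We evaluate every candidate to accuracy $\zeta/(2m|\Gamma|)$ and take the best. The total loss is at most $\zeta$. □

### Proof of Theorem 2

Privacy, consistency, and unbiasedness follow from Lemma 1. Since $J_T\le1$ for every plan, $\mathrm{OPT}\ge A$. The lower bound on plan entries in Theorem 1 gives $V_C(\beta^r)\le\omega$.

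For any weights, averaging over a random plan shows that the optimum of Problem 1 is at most $\mathrm{OPT}\sum_Cw_C$. Put $\alpha=(1+\eta')\kappa$. Each round multiplies $\sum_Cw_C$ by at most $\exp(\eta'\alpha\,\mathrm{OPT}/\omega)$.

On the other hand, $1+\eta'y\ge(1+\eta')^y$ for $y\in[0,1]$. Comparing one final weight with the final sum gives
$$\frac{\ln(1+\eta')}{\omega}\sum_rV_C(\beta^r)\le\ln|\mathcal L|+\frac{R\eta'\alpha\,\mathrm{OPT}}{\omega}.$$
Using $\ln(1+\eta')\ge\eta'/(1+\eta')$, $\ln|\mathcal L|\le d$, and the choice of $R$, we obtain
$$\frac1R\sum_rV_C(\beta^r)\le(1+\eta')(\eta'A+\alpha\,\mathrm{OPT})\le(1+\eta)\kappa\,\mathrm{OPT}.$$
The number of rounds is polynomial. The bit length of each plan is polynomial regardless of the weights, so the weights keep polynomial bit length. □

### Proof of Lemma 3

We use the following form of Label Cover, obtained by parallel repetition of 3SAT-5 [3, 21, 12]. An instance is a simple biregular bipartite graph on $X\cup Y$, with a map $\pi_{xy}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $xy$ if $\pi_{xy}$ maps the label of $x$ to that of $y$. For each $\gamma>0$, 3SAT reduces in polynomial time to instances whose degrees and alphabets are bounded in terms of $\gamma$. Satisfiable formulas give fully satisfiable instances. For other formulas, every labeling satisfies at most a fraction $\gamma$ of the edges.

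Let $\psi(c)=e^{-c}-2\sqrt{\gamma c}$, a convex decreasing function. We first add a clique property to Feige's construction.

**LEMMA 4.** *For fixed $\gamma\in(0,1)$, one can compute from a formula, in polynomial time, an integer $k$, a graph of degree $O_\gamma(1)$ on a set $U$ of items, and a family $\mathcal Q$ of cliques of size $|U|/k$, such that:*

*(a) every clique lies in a member of $\mathcal Q$ or has at most $\gamma|U|/k$ items;*

*(b) if the formula is satisfiable, then $k$ members of $\mathcal Q$ cover $U$;*

*(c) otherwise, $\mathrm E_{u\in U}\prod_{Q\ni u}(1-p_Q)\ge\psi(\sum_Qp_Q/k)$ for all $p\in[0,1]^{\mathcal Q}$.*

*Proof.* Start with items $(y,\varphi)$, where $y\in Y$ and $\varphi$ maps $\Sigma'$ to the neighbors of $y$. The set $Q_{x,\sigma}$ contains $(y,\varphi)$ if $xy$ is an edge and $\varphi(\pi_{xy}(\sigma))=x$. Each set contains a fraction $1/|X|$ of the items. A satisfying labeling selects $k=|X|$ sets that cover all items.

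In the unsatisfiable case, take any $ck$ sets with $c>0$. They define lists $\Lambda_x\subseteq\Sigma$ of average size $c$. For $\tau\in\Sigma'$, let $r_{y,\tau}$ be the fraction of neighbors $x$ of $y$ with $\tau\in\pi_{xy}(\Lambda_x)$. Put $r_y=\sum_\tau r_{y,\tau}$ and $r_y^*=\max_\tau r_{y,\tau}$. Since $(1-r)e^r\ge1-r^2$ on $[0,1]$, the uncovered fraction of the items of $y$ is
$$\prod_\tau(1-r_{y,\tau})\ge e^{-r_y}(1-r_y^*r_y)\ge e^{-r_y}-r_y^*.$$

Biregularity gives $\mathrm E\,r_y\le c$. Label each $y$ by a maximizing $\tau$, and each $x$ by a random member of its list (arbitrarily if the list is empty). For any $D>0$, at most a fraction $c/D$ of the edges have $|\Lambda_x|>D$. So $(\mathrm E\,r_y^*-c/D)/D\le\gamma$. Taking $D=\sqrt{c/\gamma}$ gives $\mathrm E\,r^*_y\le2\sqrt{\gamma c}$.

Thus a fraction at least $\psi(c)$ of the items is uncovered, which is also true for $c=0$. Selecting each set independently with probability $p_Q$ and applying Jensen's inequality gives (c).

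To obtain (a), let $f\ge2$ bound the number of sets containing an item, and let $L=\lceil f^2/\gamma\rceil$. Replace each item $u$ by the items $(u,z)$, $z\in[L]^f$. Replace each set by $L$ copies, and $k$ by $kL$. If $Q$ is the $i$-th set containing $u$, put $(u,z)$ in copy $z_i$ of $Q$. Property (b) persists. So does (c), by averaging $p$ over the copies of each set. Each set now has at least $1/\gamma$ items, and two sets share at most $|U|/(kL)$ items.

Join two items if they share a set. Consider a clique that has at least two items and lies in no set, and fix an item $u$ in it. Every item of the clique lies in some set $Q\ni u$. For each such $Q$, choose an item $u_Q\notin Q$ of the clique. Every item of the clique also lies in some set $Q'\ni u_Q$, and $Q'\ne Q$. So the clique is covered by at most $f^2$ intersections of two sets, which proves (a). □

*Patterns.* Color the graph with $\chi=O_\gamma(1)$ colors so that items at distance one or two get different colors. For each unordered pair of colors, equal or not, create a block of $\lceil\log_2|U|\rceil$ positions. The items of these colors induce a graph of maximum degree at most one. Each of them writes in the block a binary name of its component. All other items write stars.

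Each item thus gets a distinct pattern in $\{0,1,*\}^\ell$, with $\ell=O_\gamma(\log n)$. All patterns have the same number $\ell_*$ of stars. Two distinct items have conflicting bits exactly when they are nonadjacent. Hence the set $U_w$ of items whose patterns match a word $w\in\{0,1\}^\ell$ is a clique, and every clique lies in some $U_w$. By (a), $|U_w|\le|U|/k$.

*The Cube.* Let $K=\lceil2\rho/\gamma\rceil$. The dimensions form $\ell$ rows, each a copy of $[K]\times\{0,1\}$, so $d=2K\ell$. We describe a cuboid $C$ by the set $\bar C$ of dimensions it omits, and write $\bar C_i$ for the part in row $i$. Then $C\subseteq S$ means $\bar S\subseteq\bar C$. For $y\in\{0,1\}^K$, write $[y]=\{(j,y_j):j\in[K]\}$.

For an item $u$, let $\mathcal L_u$ contain every $C$ such that, in each row $i$:

- if symbol $i$ of the pattern of $u$ is a bit, then $\bar C_i=[y]$ for some $y$ of that parity;
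- if it is a star, then $\bar C_i=[y]\cup[y']$ for some edge $yy'$ of the hypercube $\{0,1\}^K$.

Let $\mathcal L=\bigcup_u\mathcal L_u$, and put
$$P=2^{(K-1)\ell},\qquad s=kP,\qquad\theta=s^2\rho^{2\ell_*}.$$
The sets $\mathcal L_u$ are disjoint and have size $PK^{\ell_*}$. As $K\ge8$, this gives $d\le3\log_2|\mathcal L|$. Every $C\in\mathcal L$ omits $K\ell+\ell_*$ dimensions.

Call $S$ a *point source* if $\bar S_i=[y_i]$ in every row. Its *word* is the sequence of parities of the $y_i$. Each word has $P$ point sources.

*Completeness.* By (b), there are $k$ words whose sets $U_w$ cover $U$. Take all their point sources, at most $s$ in total. Each $C\in\mathcal L$ is contained in one of them, with $n_S/n_C=\rho^{2\ell_*}$. This proves (i).

*Irregular Sources.* Call $S$ *regular* if it is a point source whose word $w$ satisfies $U_w\subseteq Q$ for some $Q\in\mathcal Q$. Fix one such set $Q(S)$. We claim that every other source satisfies
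$$s\,\rho^{|\bar S|-K\ell}\Pr_{C\in\mathcal L}[C\subseteq S]\le\gamma.\tag{5}$$
The rows of a uniform $C\in\mathcal L_u$ are independent. So the left side of (5) equals $k\,\mathrm E_u\prod_i\phi_i(u)$, where
$$\phi_i(u)=2^{K-1}\rho^{|\bar S_i|-K}\Pr_{C\in\mathcal L_u}[\bar S_i\subseteq\bar C_i].$$
If $\bar S_i=[y]$, then $\phi_i(u)$ is 1 when the parity of $y$ matches symbol $i$ of $u$, and 0 otherwise. For an irregular point source, (5) now follows from (a).

Call a row of any other form *defective*. Suppose it occupies $t$ of the $K$ positions. There are three cases.

- No position holds both bits, so $t<K$. The probability is at most $2^{1-t}$, and $\phi_i\le(2/\rho)^{K-t}\le\gamma/2$.
- Exactly one position holds both bits. The probability is at most $2^{1-t}/K$, and $\phi_i\le(\rho/K)(2/\rho)^{K-t}\le\gamma/2$.
- At least two positions hold both bits. Then $\phi_i=0$.

If $j\ge1$ rows are defective, the items matching all other rows lie in $2^j$ sets $U_w$. The left side of (5) is then at most $2^j(\gamma/2)^j\le\gamma$.

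*Regular Sources.* Suppose the formula is unsatisfiable, and give each regular source a number $p_S\in[0,1]$. We claim that
$$\mathop{\mathrm E}_C\prod_{S\supseteq C,\ S\text{ regular}}(1-p_S)\ge\psi\Big(\sum_Sp_S/s\Big).\tag{6}$$
Generate a uniform $C$ as follows. Choose an item $u$ and hypercube edges $\xi_1,\dots,\xi_\ell$, uniformly and independently. In a star row use $\xi_i$. In any other row use the endpoint of $\xi_i$ with the required parity.

Call a point source *active* if $y_i\in\xi_i$ for every $i$. This has probability $1/P$. A regular source that contains $C$ is active and has $u\in Q(S)$.

Fix $\xi$, and define $p_Q=1-\prod(1-p_S)$, where the product is over active regular $S$ with $Q(S)=Q$. The product in (6) is at least $\prod_{Q\ni u}(1-p_Q)$. By (c), its mean over $u$ is at least $\psi(\sum_Qp_Q/k)$. Also $\mathrm E_\xi\sum_Qp_Q\le\sum_Sp_S/P$. Since $\psi$ is convex and decreasing, (6) follows.

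*Soundness.* Given a plan, put $b_S=s\beta_S\rho^{|\bar S|-K\ell}$. This equals $\beta_S\sqrt{\theta g_{C,S}}$ for every $C\in\mathcal L$ contained in $S$. Let $\mu$ put mass $1/s$ at $b_S=s\beta_S$ for each regular $S$ with $\beta_S>0$. Then $B(\mu)\le1$, and so $\int p\,d\mu\le\lambda$.

By (6), the product over regular sources has mean at least $e^{-\int p\,d\mu}-2\sqrt{\gamma\lambda}$. Including the irregular sources lowers the product by at most the sum of $p(b_S)$ over irregular $S\supseteq C$. By (5), this sum has mean at most $\lambda\gamma\sum_S\beta_S\le\lambda\gamma$. This proves (4). □

### Proof of Theorem 3

Fix a small $\zeta>0$. The constant $\gamma$ is chosen below. Apply Lemma 3 with $\rho=O(\log n)$ large enough that $d/\rho^2\le\zeta$. Then $d=O(\log^2n)$, so the reduction and any efficient algorithm run in time $n^{O(\log n)}$. By (2), $V_C\ge(1-\zeta)/J_C$.

If the formula is satisfiable, then $\mathrm{OPT}_0\le\theta$, and some plan has $V_C\le\theta$ for all $C\in\mathcal L$. Suppose it is not, and fix any plan. Apply (4) with $p(b)=1-e^{-tb^2}\le\sqrt t\,b$ to get
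$$\mathrm E_C\,e^{-t\theta J_C}\ge e^{-\Phi_\mu(t)}-2\sqrt\gamma\,t^{1/4}-\gamma\sqrt t.\tag{7}$$

Let $\nu$ be the measure $\mu_0$ from the proof of Lemma 2, with budgets scaled by $\zeta$. Then $B(\nu)\le4\zeta$ and $e^{-\Phi_\nu(t)}=(1+\zeta^2t)^{-2}$. With $t_0=\zeta^{-5}$, the definition of $\kappa$ gives
$$\frac\kappa{(1+4\zeta)^2}\le W(\mu+\nu)\le\int_0^{t_0}e^{-\Phi_\mu(t)}dt+\zeta.$$
Choose $\gamma$ so that the two error terms in (7) integrate to at most $\zeta$ over $[0,t_0]$. Integrating (7) yields
$$\mathrm E_C\,V_C\ge(1-\zeta)\Big(\frac\kappa{(1+4\zeta)^2}-2\zeta\Big)\theta.$$
For small $\zeta$ this exceeds $(\kappa-\eta)\theta$. It holds for every plan, and hence for every random plan. Evaluating the algorithm's output by (1) would therefore decide satisfiability. This proves (i), with equal weights, and (ii).

For (iii), fix any $\lambda\ge1$ and take $t=\lambda^2$, so that $\Phi_\mu(t)\le\lambda$. For small $\gamma$, the right side of (7) is at least $e^{-2\lambda}$. Some $C$ then has $\theta J_C\le2/\lambda$, and so $V_C\ge(1-\zeta)\lambda\theta/2$. □

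### Proof of Theorem 4

Apply Lemma 3 with $\rho$ a constant power of two. The reduction now takes polynomial time. In the satisfiable case, some source set gives all cuboids of $\mathcal L$ noise at most $\theta$.

In the other case, take any source set $\mathcal P$ and its uniform plan. Let $p$ be the indicator of $b\ge1/\lambda$. The product in (4) is then the indicator of $\mathrm{noise}(C,\mathcal P)>\lambda^2\theta$. So this inequality holds for a fraction at least $e^{-\lambda}-2\sqrt{\gamma\lambda}-\gamma\lambda$ of $\mathcal L$.

For fixed $\lambda$ and small $\gamma$ the fraction is positive, which gives gap $\lambda^2$ for BOUND MAX VARIANCE. Taking $\lambda=1$ gives the claim for PUBLISH MOST.

Finally, replace each dimension by a group of $2\log_2\rho$ binary dimensions. A source holding only part of a group can drop that part without raising the noise of any cuboid in $\mathcal L$. Both optima are therefore unchanged. □

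### Proof of Theorem 5

Write $\tau(H)$ for the vertex cover number of a hypergraph. We use the gap reduction of Sachdeva and Saket [22, Section 4]. For each fixed $f\ge5$, given an $f$-uniform $f$-partite hypergraph $H$ on $n$ vertices, its partition, and an integer $1\le a\le n$, it is NP-hard to distinguish $\tau(H)\le a$ from $\tau(H)\ge fa/4$. Their vertex weights scale to polynomially bounded integers and are removed by duplicating vertices.

*Amplification.* Let $H_1=H$. To form $H_{t+1}$, replace each vertex of $H$ by a copy of $H_t$. An edge is obtained by choosing an edge of $H$ and taking the union of one edge from each of its $f$ copies. A set covers $H_{t+1}$ exactly when the copies it covers form a cover of $H$. So $H_t$ is $f^t$-uniform and $f^t$-partite, has $n^t$ vertices, and satisfies $\tau(H_t)=\tau(H)^t$.

Fix a small $\zeta>0$ and $f\ge4^{1/\zeta}$. Let $t$ be the least integer with $u:=f^t\ge(\log n)^{1/\zeta}$. Put $\Delta=(f/4)^t\ge u^{1-\zeta}$ and $j=\lceil t\log_2n\rceil$. Let $q$ be the least power of two that is at least $j^2$. For large $n$ we have $q\ge\max(16,4j)$ and $2^{q/2}\ge q^{4j}$.

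*The Cube.* All polynomials below are over $\mathbb F_q$ and have degree less than $2j$. Give each vertex of $H_t$ a distinct vector of $j$ top coefficients. The vertex *owns* the $q^j$ polynomials with those coefficients. A uniform polynomial of a given vertex takes independent uniform values at any $j$ arguments. Any $2j$ values determine a polynomial. Put $s=a^tq^j\le q^{2j}$.

The binary dimensions form $2u$ blocks, each a copy of $\mathbb F_q^2$. Thus $d=2uq^2\le u^{1+5\zeta}$ for large $n$. The set $\mathcal L$ has two kinds of cuboids.

- *Main cuboids.* Choose an edge $(v_1,\dots,v_u)$ of $H_t$, listed by part, and a polynomial owned by each $v_i$. Omit the graph of the $i$-th polynomial in block $i$.
- *Padding cuboids.* In block $u+1$, omit the graph of one of $s$ fixed polynomials. In each of the $(u-1)q$ columns of the remaining blocks, omit one arbitrary dimension.

Every cuboid of $\mathcal L$ omits $uq$ dimensions. Let $N(r)$ be the least size of a family of $r$-sets such that every omitted set contains a member. Then $N$ is nondecreasing and
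$$\mathrm{OPT}_0=\min_{0\le r\le uq}N(r)^2\,2^{uq-r}.\tag{8}$$
Put $\theta=s^22^{(u-1)q}$.

*Completeness.* Suppose $\tau(H)\le a$. Take the graphs of all polynomials owned by a minimum cover of $H_t$, each in the block of its owner's part. Add the $s$ graphs in block $u+1$. This gives $N(q)\le2s$, so $\mathrm{OPT}_0\le4\theta$.

*Soundness.* Suppose $\tau(H)\ge fa/4$. Then $\Delta a^t\le\tau(H_t)\le q^j$, so $\Delta s\le q^{2j}$.

First, we show $N(q/2)\ge\Delta s/2$. Suppose a smaller family suffices. For each member containing $2j$ points of a polynomial's graph in one of the first $u$ blocks, mark one such polynomial. Fewer than $\Delta a^t$ vertices have more than half of their polynomials marked, so some edge avoids those vertices. Choose independently a uniform unmarked polynomial for each vertex of that edge.

A member that marked a polynomial cannot lie in the resulting omitted set. Any other member that can lie in it has $r_i<2j$ points in block $i$, with $\sum_{i\le u}r_i=q/2$. It does so with probability at most
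$$\prod_{i:\,r_i\ge1}2q^{-\min(r_i,j)}\le\prod_i(2/\sqrt q)^{r_i}\le2^{-q/2}.$$
Since $\Delta s\,2^{-q/2}<1$, the omitted set of some main cuboid contains no member. This is a contradiction.

Second, we show $N(q+i)\ge sq^i$ for $i\ge0$. Consider a $(q+i)$-set inside the omitted set of some padding cuboid. If it has at least $2j$ points in block $u+1$, it fixes the polynomial and at least $i$ further columns. Otherwise it fixes at least $q+i-2j\ge2j+i$ further columns. In either case it serves at most a fraction $1/(sq^i)$ of the padding cuboids.

We can now bound each term of (8), divided by $\theta$.

- For $r<q/2$, it is at least $2^{q/2}/s^2\ge\Delta^2$.
- For $q/2\le r\le q$, it is at least $(\Delta/2)^2$.
- For $r=q+i$, put $y=N(r)/s\ge\max(\Delta/2,q^i)$. The term is $y^22^{-i}\ge y^{2-1/\log_2q}\ge(\Delta/2)^{2-\zeta}$ for large $n$.

The gap between the two cases is thus at least $(\Delta/2)^{2-\zeta}/4$. This exceeds $d^{2-\delta/2}$ when $\zeta$ is small and $n$ is large. Since $d=\mathrm{polylog}\,n$, both the construction and an efficient algorithm run in time $2^{\mathrm{polylog}\,n}$. □
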